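# Minimax-Optimal Safe Policy Search for Non-Smooth Problems with Noisy Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

When a policy is tuned on a physical system, every trial must be safe, although the constraints are unknown and measured with noise. We study this problem for objectives and constraints that are Lipschitz, but neither smooth nor convex. The best guarantee we know of requires $\widetilde O(d^3/\varepsilon^9)$ evaluations and has no matching lower bound. We prove that safely reaching a $(\delta,\varepsilon)$-stationary point in the sense of Goldstein takes $\widetilde\Theta(\Delta d^2\sigma^2/(\delta\varepsilon)^3)$ evaluations, where $\Delta$ is the initial gap and $\sigma$ the noise level. The bounds match unless the noise is very small or the dimension is below logarithmic. We then use truncated importance sampling to reach a stationary point of the smoothed problem, which is the stronger goal of earlier work, with $\widetilde O(d^{5/2}/\varepsilon^6)$ evaluations. The exponent of $\varepsilon$ is again optimal.

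## 1 Introduction

In robotics and manufacturing, policies are often tuned by trying them on the system itself. A trial returns a noisy cost and noisy safety measurements, and one unsafe trial may damage the equipment. The learner therefore starts from a trusted *baseline* and has to discover the safe region while it optimizes. Contacts, saturations and switching rules make the functions involved non-smooth, and gradients are rarely available.

This problem is known as *safe black-box optimization*. For Lipschitz functions on $\mathbb R^d$, the log-barrier method of [1] finds an approximate KKT point of a randomly smoothed problem with $\widetilde O(d^3/\varepsilon^9)$ evaluations. Assuming smoothness improves this to $\widetilde O(d^2/\varepsilon^7)$ [2]. Barriers amplify noise near the boundary, so it is unclear how much of this cost is due to the method and how much to the problem. This leads to the following question:

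*How many noisy evaluations does it take to optimize a non-smooth, non-convex problem without any unsafe trial?*

We answer it up to logarithmic factors. First, we give a safe algorithm whose cost is only logarithmic in the number of constraints. Second, we prove a matching lower bound, which already holds with one constraint and in logarithmic dimension. Third, we use off-policy evaluation to obtain the optimal exponent for the smoothed problem as well. For $\delta=\varepsilon$, with logarithms and the other parameters suppressed, the results are as follows.

| Goal | Earlier upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| Goldstein stationarity | $d^3/\varepsilon^9$, via [1] | $d^2/\varepsilon^6$ | $d^2/\varepsilon^6$ |
| Stationarity of the smoothed problem | $d^3/\varepsilon^9$ [1] | $d^{5/2}/\varepsilon^6$ | $d^2/\varepsilon^6$ |
| Stationarity for smooth functions | $d^2/\varepsilon^7$ [2] | $d^2/\varepsilon^6$ | not addressed |

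**Related Work.** Safe Bayesian optimization [4] gives guarantees under kernel assumptions, at a cost that can be exponential in $d$. The primal-dual method of [3] improves on barriers for a single smooth constraint with gradient feedback. Gradient-free methods for convex problems with stochastic constraints are studied in [5].

Goldstein stationarity [6] became the standard goal for Lipschitz optimization following [7]. Without constraints, the online-to-non-convex conversion of [8] is optimal for stochastic gradients, and [9] combines it with smoothing when two evaluations share their noise. It is extended to a given constraint set in [10]. Closest to our formulation, [11] defines Goldstein Fritz John and KKT points and reaches them through feasible iterates, using exact values and subgradients. Our first algorithm combines the conversion of [8, 9] with the method of feasible directions [12].

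Our second algorithm uses truncated importance weights between Gaussian hyperpolicies. These were used for exploration in [13], and to check a safety condition off-policy in [14]. Reweighted gradients of a Gaussian convolution appear in [15] for convex problems. The factor $d^2$ in noisy derivative-free optimization is known from [16], and one step of our lower bound uses a Gaussian prior as in [17].

## 2 Notation

The objective $f_0$ and the constraints $f_1,\dots,f_m$ map policy parameters in $\mathbb R^d$ to $\mathbb R$. The safe set is $\mathcal S=\{x: f_i(x)\le0\ \forall i\ge1\}$. A query at $x$ returns $Y_i=f_i(x)+\xi_i$ for $i=0,\dots,m$. Given the past and the learner's randomness, each $\xi_i$ is centered and $\sigma$-sub-Gaussian. Two queries cannot be made to share their noise.

We write $\mathbb B(x,r)$ for the closed Euclidean ball and $\partial f$ for the Clarke subdifferential. The Goldstein subdifferential is the compact convex set $\partial_\delta f(x)=\mathrm{conv}\bigcup_{y\in\mathbb B(x,\delta)}\partial f(y)$. A constraint $i\ge1$ is *nearly active* at $x$ if $f_i(x)\ge-6L\delta$, where $L$ is the Lipschitz constant.

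Following the Fritz John condition of [11], we call $x\in\mathcal S$ **$(\delta,\varepsilon)$-stationary** if

$$\Big\|\sum_{i=0}^m\lambda_i\zeta_i\Big\|\le\varepsilon \tag{1}$$

for some $\zeta_i\in\partial_\delta f_i(x)$ and some probability vector $\lambda$ supported on $0$ and the nearly active constraints.

The constraints are **$\theta$-qualified**, for $\theta\le L$, if at every $x\in\mathcal S$ all convex combinations of elements of the sets $\partial_\delta f_i(x)$, over nearly active $i$, have norm at least $\theta$. Then (1) implies $(1-\lambda_0)\theta-\lambda_0L\le\varepsilon$. For $\varepsilon\le\theta/2$ this gives $\lambda_0\ge\theta/(4L)$. Dividing by $\lambda_0$ yields a KKT point with residual at most $4L\varepsilon/\theta$ and complementarity error at most $24L^2\delta/\theta$. Our upper bounds need qualification only for this conversion.

## 3 Safe Policy Search without Smoothness

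The learner is given a baseline $x_1$, the parameters $L,\Delta,\sigma,\delta,\varepsilon$, and a confidence level $\beta\in(0,1)$. For a large numerical constant $C_0$, set

$$\iota=C_0\log\frac{2(m+1)d(\Delta+\sigma)}{\beta\delta\varepsilon},\qquad s=\frac{\delta}{6\sqrt{d\iota}},\qquad B^2=2L^2+\frac{2\sigma^2}{s^2}.$$

The notation $\widetilde O$ hides powers of $\iota$. We explore with Gaussian hyperpolicies $\mathcal N(x,s^2I)$, whose performances are

$$J_i(x)=\mathbb E f_i(x+sZ),\qquad Z\sim\mathcal N(0,I_d).$$

A **probe at $x$** draws independent standard Gaussian vectors $Z,Z'$, queries $x+sZ$ and $x+sZ'$, and observes $Y$ and $Y'$. It records $Z$ and the numbers $a_i=(Y_i-Y_i')/s$.

Our method has no barrier. In each phase it finds the constraints that may be close to their limit. It then moves only if it can decrease all of them together with the objective. The other constraints have enough slack to absorb the move.

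**Algorithm 1** Safe search

**Input:** baseline $x_1$, a local routine of radius $r\le\delta/2$

For $k=1,\dots,K=\lceil6\Delta/(\varepsilon r)\rceil$:

1. Query $x_k$ a total of $n_0=\lceil1+2\iota\sigma^2/(L\delta)^2\rceil$ times, and let $\hat f_i$ be the averages.
2. Set $A_k=\{0\}\cup\{i\ge1:\hat f_i\ge-4L\delta\}$.
3. Call the routine on $(x_k,A_k)$. If it *stops* at $y$, return $y$. If it *moves* to $x'$, set $x_{k+1}=x'$.

**Local routine.** A gradient of a Lipschitz function says little about its values a short distance away. We therefore build the move as a path, chosen by two online learners. One selects the direction, and the other puts weight on the functions that have decreased least. Let $\Lambda=5B\iota\sqrt d$ and $M=\lceil2\cdot10^4\iota\Lambda^2/\varepsilon^2\rceil$.

**Algorithm 2** Online routine, with $r=\delta/2$

**Input:** $(x,A)$. Set $z_0=x$, $u_1=0$, and $\lambda_1$ uniform on $A$.

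For $j=1,\dots,M$:

1. Set $z_j=z_{j-1}+(r/M)u_j$ and probe a uniform point of the segment $[z_{j-1},z_j]$.
2. For $i\in A$, set $\hat g_{j,i}=a_iZ\,\mathbf 1\{\|a_iZ\|\le\Lambda\}$. Set $\gamma_j=\sum_i\lambda_{j,i}\hat g_{j,i}$.
3. Let $u_{j+1}$ be the projection of $u_j-\gamma_j/(\Lambda\sqrt M)$ on the unit ball.
4. Set $\lambda_{j+1,i}\propto\lambda_{j,i}\exp\big(\sqrt{2\iota/M}\,\langle\hat g_{j,i},u_j\rangle/\Lambda\big)$.

If $\|M^{-1}\sum_j\gamma_j\|\le\varepsilon/2$, stop at $x$. Otherwise move to $z_M$.

### 3.1 Theoretical Guarantees

We use two assumptions.

**Assumption 1.** *The functions $f_0,\dots,f_m$ are $L$-Lipschitz on $\mathbb R^d$, and $\varepsilon\le L$.*

**Assumption 2.** *The baseline satisfies $f_i(x_1)\le-3L\delta$ for all $i\ge1$, and $f_0(x_1)-\inf_{\mathcal S}f_0\le\Delta$, where $\Delta\ge L\delta$.*

Any strictly safe baseline has the required slack once $\delta$ is small. We say that a run is **correct** if all its queries lie in $\mathcal S$ and it returns a $(\delta,\varepsilon)$-stationary point.

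**Theorem 3.1.** *Under Asm. 1 and 2, Alg. 1 with the online routine is correct with probability at least $1-\beta$. Its number of queries is*

$$\widetilde O\left(\frac{\Delta d^2\sigma^2}{\delta^3\varepsilon^3}+\frac{\Delta dL^2}{\delta\varepsilon^3}\right). \tag{2}$$

The first term dominates when $\sigma\ge L\delta/\sqrt d$, and so at any fixed noise level once $\delta$ is small. No safe algorithm can improve it.

**Theorem 3.2.** *There are numerical constants $c,C>0$ with the following property. Let $\varepsilon\le cL$, $\Delta\ge L\delta$, $\sigma>0$ and $d\ge C\log(L/\varepsilon)$. Consider the instances that satisfy Asm. 1 and 2, have a single $cL$-qualified constraint, and have independent $\mathcal N(0,\sigma^2)$ noise. If an algorithm is correct with probability at least $7/8$ on each of them, then on one of them its expected number of queries is at least*

$$c\,\frac{\Delta d^2\sigma^2}{\delta^3\varepsilon^3}.$$

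The required dimension does not depend on $\Delta$, $\delta$ or $\sigma$. The proof also covers approximate KKT points, under any convention for complementarity.

**Smooth problems.** If the gradients are also $H$-Lipschitz, take $\delta=\varepsilon/H$. Each $\zeta_i$ is then within $\varepsilon$ of $\nabla f_i(x)$, so (1) gives $\|\sum_i\lambda_i\nabla f_i(x)\|\le2\varepsilon$. The cost is $\widetilde O(d^2/\varepsilon^6)$.

**Proof sketch.** For Thm. 3.1, the regret bounds of the two learners show that every $J_i$, $i\in A$, decreases by at least about $r\|M^{-1}\sum_j\gamma_j\|$. If this norm is small, it certifies stationarity. There are $O(\Delta/(\delta\varepsilon))$ phases, each costing $\widetilde O(dB^2/\varepsilon^2)$ queries (App. B).

For Thm. 3.2, we put $\Omega(\Delta/(\delta\varepsilon))$ unsafe walls between the baseline and the stationary points. Each wall has one hidden door. A safe learner cannot jump over a wall, because everything behind it could be unsafe. The constraint reveals a door only to queries that land near it. The learner must therefore locate the door from a slope of order $\varepsilon$ in the objective, which takes $\Omega(d^2\sigma^2/(\delta\varepsilon)^2)$ queries (App. C).

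## 4 Extension to the Smoothed Problem

The guarantee of [1] concerns the gradients of the smoothed functions at a single point. We call $x\in\mathcal S$ **$J$-stationary** if (1) holds with $\zeta_i=\nabla J_i(x)$, under the same restriction on $\lambda$. Our kernel is Gaussian and concentrated on a ball of radius $\delta/2$, whereas [1] smooths uniformly over a ball.

Shrinking the radius of Alg. 2 until the gradients are nearly constant along its path would cost a power of $1/\varepsilon$. We avoid this through off-policy evaluation. The density ratio of $\mathcal N(x+su,s^2I)$ to $\mathcal N(x,s^2I)$ at $x+sZ$ is

$$w_u(Z)=\exp\big(\langle Z,u\rangle-\|u\|^2/2\big).$$

From $n$ probes at $x$, we estimate the gradients of all nearby hyperpolicies by

$$\widehat V_i(x+su)=\frac1n\sum_{j=1}^n a_{j,i}\,(Z_j-u)\min\{w_u(Z_j),e^2\}. \tag{3}$$

Without truncation, a direction $u$ chosen after seeing the data could align with one sample and give it an exponentially large weight. With truncation, (3) is accurate uniformly over a ball (Lem. A.3). The whole local search can then be run without further queries.

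**Algorithm 3** Off-policy routine, with $r=s/\sqrt\iota$

**Input:** $(x,A)$. Make $n=\lceil C_1d\iota B^2/\varepsilon^2\rceil$ probes at $x$, where $C_1$ is a large numerical constant. Set $y=x$.

Repeat $M'=\lceil4L/\varepsilon\rceil$ times:

1. Let $g$ be the point of least norm in $\mathrm{conv}\{\widehat V_i(y):i\in A\}$.
2. If $\|g\|\le\varepsilon/2$, stop at $y$. Otherwise replace $y$ by $y-(r/M')g/\|g\|$.

Move to $y$.

**Theorem 4.1.** *Under Asm. 1 and 2, with probability at least $1-\beta$, Alg. 1 with the off-policy routine is correct and its output is also $J$-stationary, with the same multipliers. It deploys $\widetilde O(\Delta\sqrt d/(\delta\varepsilon))$ hyperpolicies, and its number of queries is*

$$\widetilde O\left(\frac{\Delta d^{5/2}\sigma^2}{\delta^3\varepsilon^3}+\frac{\Delta d^{3/2}L^2}{\delta\varepsilon^3}\right).$$

By Lem. A.1, every $J$-stationary point is $(\delta,2\varepsilon)$-stationary. Thm. 3.2 therefore applies to this goal too, and the first term is optimal in $\Delta,\sigma,\delta$ and $\varepsilon$.

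## 5 Conclusion

We determined the minimax cost of safe Lipschitz optimization from noisy evaluations, up to logarithmic factors, for $\sigma\ge L\delta/\sqrt d$ and $d\ge C\log(L/\varepsilon)$. Our bounds do not match for smaller noise or dimension. For the smoothed problem, a factor $\sqrt d$ remains. The hard instances are non-smooth, so they do not show that $d^2/\varepsilon^6$ is optimal for smooth functions.

# Appendix

## A Concentration Inequalities for the Gradient Estimates

Let $\Gamma\ge2$ be the argument of the logarithm that defines $\iota$. The quantities $d$, $m+1$, $1/\beta$, $B/\varepsilon$ and the total number of queries are bounded by polynomials in $\Gamma$ and $\iota$ whose coefficients do not depend on $C_0$. Finitely many such polynomials occur below. We take $C_0$ large enough that each is at most $e^{\iota/2}$. In particular,

$$2Le^{-\iota}\le27B\sqrt d\,e^{-\iota/2}\le\varepsilon/100. \tag{4}$$

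**Lemma A.1.** *For all $i$ and $y$:*

1. *$|J_i(y)-f_i(y)|\le L\delta/6$.*
2. *$\nabla J_i$ is $(L/s)$-Lipschitz.*
3. *$\nabla J_i(y)$ is within distance $\varepsilon/100$ of $\partial_{\delta/2}f_i(y)$.*

*Proof.* The first claim follows from $Ls\,\mathbb E\|Z\|\le Ls\sqrt d$. Next, $\nabla J_i(y)=\mathbb E\nabla f_i(y+sZ)$. For a unit vector $b$, differentiating the Gaussian density gives $\nabla^2J_i(y)b=s^{-1}\mathbb E[\nabla f_i(y+sZ)\langle Z,b\rangle]$, whose norm is at most $L/s$.

Gaussian concentration and $\sqrt d+\sqrt{2\iota}\le3\sqrt{d\iota}$ give

$$\mathbb P(\|Z\|>3\sqrt{d\iota})=\mathbb P(\|sZ\|>\delta/2)\le e^{-\iota}. \tag{5}$$

The mean of $\nabla f_i(y+sZ)$ given $\|sZ\|\le\delta/2$ belongs to $\partial_{\delta/2}f_i(y)$. It differs from the unconditional mean by at most $2Le^{-\iota}$, and (4) concludes. □

**Lemma A.2.** *For a probe at $x$, conditionally on the past, $a_i$ is $B$-sub-Gaussian. For every $u$,*

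$$\mathbb E[a_i(Z-u)w_u(Z)]=\nabla J_i(x+su).$$

*Proof.* The map $Z\mapsto f_i(x+sZ)/s$ is $L$-Lipschitz. The difference of two independent copies is thus centered and sub-Gaussian with variance proxy $2L^2$. The two noise terms add $2\sigma^2/s^2$.

Differentiating $J_i(x+su)=\mathbb E[f_i(x+sZ)w_u(Z)]$ in $u$ gives $s\nabla J_i(x+su)=\mathbb E[f_i(x+sZ)(Z-u)w_u(Z)]$. The other terms of $a_i$ contribute nothing. Indeed, the noise is conditionally centered, $Z'$ is independent of $Z$, and $\mathbb E[(Z-u)w_u(Z)]=0$. □

We call a probe *regular* if $\|Z\|,\|Z'\|\le3\sqrt{d\iota}$ and $|a_i|\le B\sqrt{2\iota}$ for all $i$. This fails with probability at most $(2m+4)e^{-\iota}$. The queries of a regular probe are within $\delta/2$ of its center.

We also use the moment bounds $\mathbb Ea_i^4\le16B^4$ and $\mathbb E\|Z\|^4\le3d^2$. Since $\mathbb P(\|a_iZ\|>\Lambda)\le3e^{-\iota}$, Hölder's inequality bounds the bias of the clipping in Alg. 2:

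$$\mathbb E\big[\|a_iZ\|\mathbf 1\{\|a_iZ\|>\Lambda\}\big]\le5B\sqrt d\,e^{-\iota/2}\le\varepsilon/100. \tag{6}$$

**Lemma A.3.** *In Alg. 3, with probability $1-O((m+1)ne^{-\iota})$, all probes are regular and*

$$\max_i\sup_{y\in\mathbb B(x,r)}\|\widehat V_i(y)-\nabla J_i(y)\|\le\varepsilon/16.$$

*Proof.* Write $y=x+su$ with $\|u\|\le\iota^{-1/2}\le1$.

*Bias.* The event $w_u>e^2$ implies $\langle Z,u\rangle>2$, which has probability at most $e^{-2\iota}$. The $L^4$ norms of $a_i$, $\|Z-u\|$ and $w_u$ are at most $2B$, $3\sqrt d$ and $e^{3/2}$. By Lem. A.2, Hölder's inequality and (4), the bias of (3) is at most $27B\sqrt d\,e^{-\iota/2}\le\varepsilon/100$.

*Discretization.* The map $u\mapsto(Z-u)\min\{w_u(Z),e^2\}$ has derivative of norm at most $e^2(1+\|Z-u\|^2)$ almost everywhere. If all probes are regular, $u\mapsto\widehat V_i(x+su)-\nabla J_i(x+su)$ is therefore $O(Bd\iota^{3/2})$-Lipschitz. Fix a net of the values of $u$ such that rounding to it changes this map by at most $\varepsilon/100$. By the choice of $C_0$, it can be taken with at most $e^{d\iota}$ points.

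*Deviation.* Fix $u$ in the net and a unit vector $b$. The variable $a_i\langle Z-u,b\rangle\min\{w_u,e^2\}$ is a product of two sub-Gaussian variables and a bounded one, so its conditional sub-exponential norm is $O(B)$. Since $\varepsilon\le B$, Bernstein's inequality [18], applied through conditional moment generating functions, gives a numerical $c'>0$ such that the average of $n$ terms deviates by more than $\varepsilon/100$ with probability at most $2\exp(-c'n\varepsilon^2/B^2)$.

Take a union bound over $i$, $u$, and a $1/2$-net of the sphere with at most $5^d$ points. For $C_1$ large, the deviations have norm at most $2\varepsilon/100$ on the whole net, except with probability $(m+1)e^{-\iota}$. The three errors sum to at most $4\varepsilon/100\le\varepsilon/16$. □

## B Complexity Analysis of Safe Search

### B.1 Local routines

A call on $(x,A)$ **succeeds** if all its queries lie in $\mathbb B(x,\delta)$ and one of the following holds:

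- It moves to $x'\in\mathbb B(x,r)$ with $J_i(x')\le J_i(x)-\varepsilon r/4$ for every $i\in A$.
- It stops at $y\in\mathbb B(x,r)$, and (1) holds for some $\zeta_i\in\partial_\delta f_i(y)$ and some probability vector $\lambda$ on $A$.

**Lemma B.1.** *For any $(x,A)$, Alg. 2 succeeds with probability $1-O((m+1)Me^{-\iota})$.*

*Proof.* The path stays in $\mathbb B(x,\delta/2)$, so regular probes query only in $\mathbb B(x,\delta)$. Let $g_{j,i}$ be the average of $\nabla J_i$ over $[z_{j-1},z_j]$. Then

$$\frac{J_i(z_M)-J_i(x)}r=\frac1M\sum_j\langle g_{j,i},u_j\rangle. \tag{7}$$

The vectors $u_j$, $\lambda_j$ and $g_{j,i}$ are determined before probe $j$ is placed. By Lem. A.2 and (6), the conditional mean of $\hat g_{j,i}$ is within $\varepsilon/100$ of $g_{j,i}$.

A martingale in a Hilbert space with $M$ increments of norm at most $2\Lambda$ exceeds $2\Lambda\sqrt{2M\iota}$ in norm with probability at most $2e^{-\iota}$ [19]. Our choice of $M$ gives $\Lambda\sqrt{2\iota/M}\le\varepsilon/100$. Write $\bar\gamma=M^{-1}\sum_j\gamma_j$. With the stated probability, all probes are regular and

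$$\Big\|\bar\gamma-\frac1M\sum_{j,i}\lambda_{j,i}g_{j,i}\Big\|\le\frac{3\varepsilon}{100},\qquad \max_{i\in A}\frac1M\Big|\sum_j\langle\hat g_{j,i}-g_{j,i},u_j\rangle\Big|\le\frac{3\varepsilon}{100}. \tag{8}$$

*The routine stops.* By Lem. A.1 and convexity, each $g_{j,i}$ is within $\varepsilon/100$ of some $\zeta_{j,i}\in\partial_\delta f_i(x)$. For $i\in A$, set

$$\lambda_i=\frac1M\sum_j\lambda_{j,i},\qquad \zeta_i=\frac{\sum_j\lambda_{j,i}\zeta_{j,i}}{\sum_j\lambda_{j,i}}\in\partial_\delta f_i(x).$$

By (8), $\|\sum_i\lambda_i\zeta_i\|\le\varepsilon/2+4\varepsilon/100\le\varepsilon$.

*The routine moves.* We use two standard regret bounds, which hold for every sequence [20]. Exponential weights with rate $\eta$ and gains in $[-\Lambda,\Lambda]$ has regret at most $\log|A|/\eta+\eta M\Lambda^2/2$, here at most $\Lambda\sqrt{2M\iota}$. Projected gradient descent from $0$, with our step size, has regret at most $\Lambda\sqrt M$ on the unit ball. Hence, for every $i\in A$,

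$$\frac1M\sum_j\langle\hat g_{j,i},u_j\rangle\le\frac1M\sum_j\langle\gamma_j,u_j\rangle+\frac\varepsilon{100}\le-\|\bar\gamma\|+\frac{2\varepsilon}{100}.$$

Since $\|\bar\gamma\|>\varepsilon/2$, (7) and (8) give $J_i(z_M)-J_i(x)\le-0.45\,\varepsilon r$. □

**Lemma B.2.** *On the event of Lem. A.3, Alg. 3 succeeds. If it stops at $y$, its multipliers also satisfy $\|\sum_i\lambda_i\nabla J_i(y)\|\le\varepsilon$.*

*Proof.* All queries are within $\delta/2$ of $x$, and $y$ stays in $\mathbb B(x,r)$. If the routine stops, the weights $\lambda$ that represent $g$ satisfy $\|\sum_i\lambda_i\nabla J_i(y)\|\le9\varepsilon/16$. Lem. A.1 then gives (1).

Otherwise, minimality of $g$ gives $\langle\widehat V_i(y),g/\|g\|\rangle\ge\|g\|>\varepsilon/2$ for all $i\in A$. The step length $\alpha=r/M'$ is at most $\varepsilon s/(4L)$. By Lem. A.1, each step decreases each $J_i$, $i\in A$, by at least

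$$\alpha\Big(\frac\varepsilon2-\frac\varepsilon{16}\Big)-\frac{L\alpha^2}{2s}\ge\frac{\alpha\varepsilon}4.$$

Summing over the $M'$ steps concludes. □

### B.2 Proof of Theorems 3.1 and 4.1

In each phase, $|\hat f_i-f_i(x_k)|\le L\delta$ for all $i$, except with probability $2(m+1)e^{-\iota}$. Let $N$ be the maximal number of queries. By a union bound, all these estimates are accurate and all calls succeed, except with probability $O((m+1)Ne^{-\iota})\le\beta$. We work on this event, which for Alg. 3 includes the events of Lem. A.3.

*Safety.* We prove by induction that

$$J_i(x_k)\le-2L\delta\qquad\text{for all } i\ge1. \tag{9}$$

For $k=1$, this follows from Asm. 2 and Lem. A.1. If $i\in A_k$, the move decreases $J_i$. If $i\notin A_k$, then $f_i(x_k)<-3L\delta$, and so

$$J_i(x_{k+1})\le-3L\delta+L\delta/2+L\delta/6\le-2L\delta.$$

By (9), $f_i\le-2L\delta+L\delta/6+L\delta<0$ on $\mathbb B(x_k,\delta)$. Every query and the output are therefore safe.

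*Termination.* Since $x_k\in\mathcal S$, we have $J_0(x_1)-J_0(x_k)\le\Delta+L\delta/3\le4\Delta/3$. But $K$ moves would decrease $J_0$ by at least $3\Delta/2$. Some call must therefore stop.

*Stationarity.* If call $k$ stops at $y$, every constraint $i\in A_k$ has $f_i(y)\ge-5L\delta-Lr\ge-6L\delta$. It is nearly active, so $y$ is $(\delta,\varepsilon)$-stationary. For Alg. 3, Lem. B.2 shows that $y$ is also $J$-stationary.

*Cost.* With either routine, a phase uses $\widetilde O(dB^2/\varepsilon^2)$ queries, where $B^2=\widetilde O(L^2+d\sigma^2/\delta^2)$. This includes $n_0$, because $\varepsilon\le L$. The number of phases is $O(\Delta/(\delta\varepsilon))$ for Alg. 2 and $\widetilde O(\Delta\sqrt d/(\delta\varepsilon))$ for Alg. 3. □

## C Lower Bound

### C.1 Construction

Let $p=d-1$ and write points as $(t,y)\in\mathbb R\times\mathbb R^p$. Set

$$D=3300,\qquad \kappa=\frac1{8D},\qquad R=6\delta,\qquad T=\Big\lfloor\frac{\Delta}{456D\varepsilon R}\Big\rfloor.$$

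For $c$ small, $T\ge1$ and $T=\Omega(\Delta/(\delta\varepsilon))$. Let $\Pi$ be the projection on $\mathbb B(0,50)\subset\mathbb R^p$. Choose door positions $v_1,\dots,v_T\in\mathbb B(0,40)$.

Cell $k\in[T]$ consists of the points with $|\tau|\le6$, where $\tau=t-12k$. In this cell, define

$$F(t,y)=-D\min\{t,12T+6\}+(\|y\|-50)_++\min\{1,6-|\tau|\}\Big(\tfrac12\|\Pi y\|^2-\langle v_k,\Pi y\rangle\Big),$$

$$G(t,y)=-2+\min\big\{(4-|\tau|)_+,\ (\|y-v_k\|-1)_+\big\}.$$

Outside the cells, drop the last term of each formula. Both functions are continuous. The last bracket in $F$ lies in $[-800,3250]$. It follows that $F$ is $3D$-Lipschitz, $F(0)=0$ and $F\ge-19DT$. The function $G$ is $1$-Lipschitz.

The instance is

$$f_0(x)=24\varepsilon R\,F(x/R),\qquad f_1(x)=LR\,G(x/R),\qquad x_1=0.$$

For $c$ small it satisfies Asm. 1 and 2. From now on we describe a point $x$ by its rescaled coordinates $(t,y)=x/R$. The Goldstein radius becomes $1/6$, and the constraint is nearly active exactly when $G\ge-1$.

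### C.2 Technical lemmas

**Lemma C.1.** *Suppose $G(t,y)\le0$ and $t\le12T+5$. There is a vector $w$ with $\|w\|\le2$ such that, almost everywhere within distance $1/4$ of $(t,y)$,*

$$\langle\nabla F,w\rangle\le-1/8\qquad\text{and}\qquad\langle\nabla G,w\rangle\le0.$$

*If $G(t,y)\ge-1$, the second bound improves to $-\kappa$.*

*Proof.* Let $k\in[T]$ minimize $|t-12k|$, and write $\tau=t-12k$ and $v=v_k$. Primes denote points in the neighborhood.

Suppose first that $|\tau|\ge9/2$ or $\|y-v\|\le1/2$. Then $G=-2$ on the whole neighborhood. Take $w=(1,0)$ and use $\partial_tF\le-D+3250$.

Now suppose that $|\tau|<9/2$ and $\|y-v\|>1/2$. Take $w=(\kappa\,\mathrm{sign}\,\tau,\ b)$, where

$$b=\frac{v-y}{\|v-y\|}\ \text{ if }\|y\|<49,\qquad b=-\frac y{\|y\|}\ \text{ otherwise}.$$

*The objective.* Since $|\tau'|<5$, we have $\partial_tF=-D$, which contributes at most $D\kappa=1/8$. It remains to show that $\langle\nabla_yF,b\rangle\le-1/4$.

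- If $\|y\|<49$, then $\nabla_yF=y'-v$ and $\langle y'-v,b\rangle\le-\|y-v\|+1/4<-1/4$.
- If $\|y\|\ge49$ and $\|y'\|<50$, then $\langle y'-v,b\rangle\le-49+1/4+40$.
- If $\|y'\|>50$, then $\nabla_yF$ is $y'/\|y'\|$ plus a vector of norm at most $40$ orthogonal to $y'$. The component of $b$ orthogonal to $y'$ has norm at most $1/196$. The inner product is at most $-0.99+40/196<-1/4$.

*The constraint.* Almost everywhere, $\nabla G$ has one of three forms.

- It is $(-\mathrm{sign}\,\tau',0)$. If $|\tau|>1/4$, the signs of $\tau$ and $\tau'$ agree and the inner product with $w$ is $-\kappa$. If $|\tau|\le1/4$, this form does not occur: $G(t,y)\le0$ forces $\|y-v\|\le3$, so $(\|y'-v\|-1)_+\le9/4<4-|\tau'|$.
- It is $(0,(y'-v)/\|y'-v\|)$. This requires $\|y'-v\|\le5$, and hence $\|y\|<49$. The inner product is at most $-(\|y-v\|-1/4)/(\|y-v\|+1/4)\le-1/3$.
- It is $0$. This requires $G=-2$, which cannot happen in the neighborhood when $G(t,y)\ge-1$. □

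The Clarke subdifferential is the convex hull of limits of gradients taken outside any fixed null set [21, Thm. 2.5.1]. The bounds of Lem. C.1 therefore pass to the Goldstein subdifferentials. They give $\langle\zeta_0,w\rangle\le-3\varepsilon$ and $\langle\zeta_1,w\rangle\le0$. At a nearly active point they give $\langle\zeta_1,w\rangle\le-\kappa L\le-3\varepsilon$. This has three consequences.

1. Every $(\delta,\varepsilon)$-stationary point has $t>12T+5$.
2. So does every safe point with $\|\zeta_0+\mu\zeta_1\|\le\varepsilon$ for some $\mu\ge0$.
3. The constraint is $(\kappa L/2)$-qualified, since all nearly active points have $t\le12T+3$.

**Lemma C.2.** *Let $v\in\mathbb R^p$ be Gaussian with any mean and with precision matrix $(p/400)I+W$, where $W\succeq0$ and $\mathrm{tr}\,W\le p^2/800$. Then $\mathbb P(\|v-y\|<5)\le e^{-p/7}$ for every $y$.*

*Proof.* There are $\ell\ge p/2$ eigenvalues of $W$ that are at most $p/400$. Along the corresponding eigenvectors, $v$ has independent coordinates of variance at least $200/p$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. With the Chernoff bound, the probability is thus at most

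$$\mathbb P(\chi^2_\ell\le p/8)\le\mathbb P(\chi_\ell^2\le\ell/4)\le(e^{3/4}/4)^{\ell/2}\le e^{-p/7}.\qquad\square$$

### C.3 Proof of Theorem 3.2

Let $\nu$ be $\mathcal N(0,400I/p)$ conditioned on $\mathbb B(0,40)$. By Markov's inequality, this ball has probability at least $3/4$. Draw the doors independently from $\nu$, and set

$$q=\frac{p^2\sigma^2}{800\,(1200\,\varepsilon R)^2}.$$

Let *zone $k$* be the region $12k-6<t<12k$, and let $N_k$ be the number of queries in it. We show that $\mathbb P(N_k>q)\ge1/2$ for each $k$. Fix $k$, condition on the other doors, and write $v=v_k$.

**Step 1: an instance in which wall $k$ is closed.** Define $G^{(k)}=G$ for $t\le12k-6$, and

$$G^{(k)}(t,y)=-2+\min\{(4+t-12k)_+,\,4\}\qquad\text{for }t\ge12k-6.$$

Replace $G$ by $G^{(k)}$ and keep the objective. This closed instance also satisfies Asm. 1 and 2. It is $(\kappa L/2)$-qualified, because the earlier walls are unchanged and the gradient is $(1,0)$ around the other safe, nearly active points.

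In the closed instance, every point with $t\ge12k$ is unsafe. For $t<12k$, the two constraints differ only at points of zone $k$ with $\|y-v\|<5$. There they differ by at most $4LR$.

We say that the algorithm *crosses* when it announces a query or an output with $t\ge12k$. Interrupt it, before answering, when it first crosses or announces its $(\lfloor q\rfloor+1)$-th query in zone $k$. Let $E$ be the event that it is interrupted by a crossing. Let $P_v$ and $Q_v$ be the laws of the interrupted run, including the random seed, on the original and closed instances. Correctness on the closed instance gives

$$Q_v(E)\le1/8\qquad\text{for }\|v\|\le40. \tag{10}$$

Let $U$ count the answered queries in zone $k$ with $\|y-v\|<5$. The chain rule for Gaussian observations gives

$$\mathrm{KL}(Q_v\|P_v)\le\frac{8L^2R^2}{\sigma^2}\,\mathbb E_{Q_v}U. \tag{11}$$

**Step 2: the door is rarely hit.** The law $Q_v$ is defined for every $v\in\mathbb R^p$, so we first take $v\sim\mathcal N(0,400I/p)$ without conditioning. Under $Q_v$, the only observations that depend on $v$ are the objective values in zone $k$. Each is a known number minus $\langle v,\phi\rangle$, plus Gaussian noise. The vector $\phi$ is determined by the query and satisfies $\|\phi\|\le1200\,\varepsilon R$.

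At all times, the posterior of $v$ is therefore Gaussian with precision $(p/400)I+\sigma^{-2}\sum\phi\phi^\top$. There are at most $q$ terms, so the added matrix has trace at most $p^2/800$. By Lem. C.2, each answered query in zone $k$ contributes to $U$ with conditional probability at most $e^{-p/7}$. Returning to $\nu$ costs a factor at most $4/3$:

$$\int\mathbb E_{Q_v}U\,d\nu(v)\le\tfrac43\,q\,e^{-p/7}.$$

Together with (11), this gives

$$\int\mathrm{KL}(Q_v\|P_v)\,d\nu(v)\le(pL/\varepsilon)^2e^{-p/7}\le1/8,$$

where the last step uses $d\ge C\log(L/\varepsilon)$ with $C$ large.

**Step 3: summing over the walls.** By (10), Pinsker's inequality and Jensen's inequality,

$$\int P_v(E)\,d\nu(v)\le\frac18+\frac14=\frac38.$$

On the original instance, the algorithm crosses with probability at least $7/8$, because every stationary point has $t>12T+5$. If it crosses and $E$ fails, then $N_k>q$. Hence $\mathbb P(N_k>q)\ge1/2$.

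The zones are disjoint. Averaged over the doors, the expected number of queries is therefore at least

$$\frac{Tq}2=\Omega\Big(\frac{\Delta d^2\sigma^2}{\delta^3\varepsilon^3}\Big),$$

and some choice of doors attains this bound. □
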